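# A Quadratic Lower Bound for a Benign Intensity Landscape in Phase Retrieval Under a Random Generative Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Hand, Leong and Voroninski showed that phase retrieval under a random expansive ReLU generator $G:\mathbb R^k\to\mathbb R^n$ of fixed depth has a favorable landscape once the number $m$ of Gaussian measurements is linear in $k$, up to a logarithm. Their objective fits the amplitudes of the measurements. We prove that this choice is essential among the powers $p\ge1$ of the amplitudes. Fix $p>1$ and a depth $d\ge2$, and let the generator satisfy their Weight Distribution Condition with a small constant. If $k<m\le ck^p$, then for any fixed non-zero latent code, the least squares fit to the $p$-th powers has, with high probability, at least $2^k$ spurious local minima. They are nearly orthogonal to the true code, are enclosed by barriers of constant relative height, and cannot be escaped by negating the iterate. Conversely, $m\ge C(k\log(en/k))^p$ measurements give a descent direction at every non-zero point outside small neighborhoods of the true code and one negative multiple. For Gaussian networks with a large constant expansion per layer, the threshold is therefore $\Theta(k^p)$. For the intensity objective of Wirtinger Flow it is $\Theta(k^2)$.

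## 1 Introduction

We consider the recovery of a signal $y_0=G(x_0)$ from $|Ay_0|$, where $A\in\mathbb R^{m\times n}$ is Gaussian and

$$G(x):=2^{d/2}\,\mathrm{relu}(W_d\cdots\mathrm{relu}(W_1x)\cdots).$$

Here $W_i\in\mathbb R^{n_i\times n_{i-1}}$ with $k=n_0<n_1<\dots<n_d=n$, and the factor $2^{d/2}$ is only a normalization. Each exponent $p\ge1$ gives an empirical risk

$$f_p(x):=\frac1{2m}\big\|\,|AG(x)|^p-|AG(x_0)|^p\big\|^2,\qquad x\in\mathbb R^k. \tag{1}$$

These objectives use the same data and have the same global minimizers. The two standard choices are the amplitude loss $f_1$ and the intensity loss $f_2$.

Hand, Leong and Voroninski [1] analyzed $f_1$ for expansive Gaussian networks. At fixed depth, they showed that $m=\Omega(k\log n)$ measurements give a descent direction at every non-zero point away from $x_0$ and a negative multiple of it. Without a prior, both losses lead to successful methods with a nearly linear number of measurements. One might therefore expect their theorem to extend to $f_2$, perhaps with extra logarithms.

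**Our contribution.** We show that it does not extend to any $p>1$, and we determine the correct exponent of $k$.

**Theorem 1 (Informal).** *Fix $d\ge2$ and $p>1$. Let the weights be Gaussian with $n_i\ge Cn_{i-1}$, and let $A$ be Gaussian and independent of the weights and of $x_0\ne0$. The following hold with high probability.*

1. *If $k<m\le ck^p$, then $f_p$ has at least $2^k$ spurious local minima, all nearly orthogonal to $x_0$.*
2. *If $m\ge C(k\log(en/k))^p$, then $f_p$ has a descent direction at each non-zero point outside small neighborhoods of $x_0$ and a negative multiple of $x_0$.*

The two bounds agree up to a constant when $n=O(k)$. The lower bound allows arbitrarily large widths, so it also covers the compressive regime $m\ll n$. It needs no adversarial choice of network or signal. It holds for every network that satisfies the deterministic weight condition of [1] with a small enough constant, and for every fixed $x_0\neq0$.

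**Prior methodologies for general phase retrieval.** Wirtinger Flow [6] minimizes the intensity loss over the whole signal space. Sun, Qu and Wright [7] proved that, for a fixed signal, this loss has no spurious local minima given $\Omega(n\log^3n)$ complex Gaussian measurements. Cai, Huang, Li and Wang [8] lowered this to $\Omega(n\log n)$.

Our lower bound also holds for complex measurements. Thus if $n=O(k)$ and $k\log^3k\ll m\ll k^2$, the intensity loss has no spurious local minima over $\mathbb C^n$, but has exponentially many once the correct generative prior is imposed.

**Sparse phase retrieval.** For generic $k$-sparse signals, thresholded Wirtinger Flow [9] uses on the order of $k^2\log n$ measurements, and $\ell_1$-penalized lifting provably needs a nearly quadratic number [10]. Avoiding this quadratic dependence was the motivation of [1]. Theorem 1 shows that a landscape guarantee of that kind depends on the loss as well as on the prior.

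**Related work.** The analysis in [1] builds on that of Hand and Voroninski [2] for linear measurements. Later work added convergence guarantees [3], reduced the expansion to a constant factor [4], and allowed contractive layers [5]. The phase retrieval results in these papers concern the amplitude loss. The lower bounds of [11, 12] are information theoretic, use specially built generators, and are linear in $k$ up to logarithms. We know of no earlier superlinear lower bound in $k$ for the landscape of (1) in the random model.

Wang, Díaz and Jiang [13] recently found spurious minima for a nonsmooth phase retrieval loss, without a prior and in fixed dimension. Di Lillo [14] studies expected numbers of critical points of infinitely wide networks, with numerical evidence that they diverge for ReLU. Our proof also exploits the roughness of ReLU networks.

We use several ideas from elsewhere. Planting a profile that is negative at a point and positive around it is the barrier method of Nazarov and Sodin [15]. The infinite-width field is a mixed spherical spin glass [16], and second moments of critical point counts in spherical models were analyzed by Subag [17]. Passing from a planted law to the original one follows [18], and strengthening a weak second moment bound by concentration follows Frieze [19]. We also use Chatterjee's interpolation argument [20] and Gozlan's approach to concentration through Wasserstein distances [21].

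### 1.1 Notation

Absolute values and powers of vectors are entrywise. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_s$ for the $\ell_s$ norm, $S^{k-1}$ for the unit sphere, and $\mathcal B(x,r)$ for a ball. The one-sided directional derivative is $D_vf(x)$. For a unit vector $x$ and an angle $r$, set

$$\mathcal C(x):=\{z\neq0:\angle(x,z)<r\},$$

$$\Gamma(x):=\{y\in S^{k-1}:\angle(x,y)=r\ \text{ or }\ \angle(x,y)\ge\pi-r\}.$$

So $\Gamma(x)$ consists of a *rim* around $x$ and a *cap* around $-x$. Let $\mu_s:=\mathbb E|Z|^s$ for $Z\sim\mathcal N(0,1)$, and let $\alpha_p:=\mu_p^4/(2\mu_{2p}^2)$. For example, $\alpha_2=1/18$.

Constants $c,C>0$ may change from line to line and never depend on $k$, $m$ or the widths. We freely use Gaussian concentration and the inequalities of Sudakov–Fernique, Dudley and Chevet [22].

## 2 Consequences for the Algorithm

The gradient method of [1] replaces an iterate $x$ by $-x$ whenever this lowers the objective. That step is designed to escape the exceptional region near a negative multiple of $x_0$. We describe why it cannot repair $f_p$.

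Let $a_1$ be the first row of $A$. At a typical unit vector $y$, the measurement $\langle a_1,G(y)\rangle$ has size $1$, but on a tiny part of the sphere it has size $\sqrt k$. There it contributes about $k^p$ to the sum of squares in (1), while a typical total is about $m$. If $m\ll k^p$, this one measurement acts as a wall.

We show that such walls close up. There are narrow cones in which the first measurement vanishes somewhere, although it has size $\sqrt k$ at every unit vector of the boundary and of the opposite cone. Start in such a cone below the level of the wall. Then continuous descent cannot reach the boundary, and negation always increases the objective.

**Remark.** The nonlinearity of $G$ is responsible for these traps. For a linear generator, the zero set of a measurement is a hyperplane and has no enclosed pieces. Our results concern the landscape. The cones are narrow, and we do not claim that a random initialization is likely to fall into one. Nor is recovery itself hard, since one can take $p$-th roots of the data and minimize $f_1$.

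## 3 Main Theoretical Analysis

Both theorems assume the Weight Distribution Condition (WDC), recalled below. The weights are fixed, and probabilities refer to $A$.

**Theorem 2.** *For each $d\ge2$ there is $r_0>0$ with the following property. Fix $p>1$ and $0<r\le r_0$. There are $\epsilon,c,C>0$, depending only on $d,p,r$, for which the following holds.*

*Suppose each $W_i$ satisfies the WDC with constant $\epsilon$, $x_0\ne0$ is fixed, $A$ has i.i.d. $\mathcal N(0,1)$ entries, and*

$$k<m\le ck^p.$$

*Then with probability at least $1-C/m$, there are $2^k$ unit vectors $x_i\perp x_0$ whose cones $\mathcal C(x_i)$ are disjoint and satisfy:*

1. *The minimum of $f_p$ over the closure of $\mathcal C(x_i)$ is attained at some $x_i^\star\in\mathcal C(x_i)$, and $0<f_p(x_i^\star)\le(1-\alpha_p)f_p(0)$.*
2. *On $\partial\mathcal C(x_i)\cup(-\mathcal C(x_i))$ we have $f_p\ge(1-\alpha_p/2)f_p(0)$.*

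*In particular, each $x_i^\star$ is a local minimizer that is not global. The same holds for complex Gaussian $A$, with $\alpha_p$ defined from the moments of a complex Gaussian.*

**Theorem 3.** *Fix $d\ge2$, $p>1$ and $\gamma>0$. There are $\rho\in(0,1)$, depending only on $d,p$, and $\epsilon,c,C>0$, depending only on $d,p,\gamma$, for which the following holds.*

*Suppose each $W_i$ satisfies the WDC with constant $\epsilon$, $A$ has i.i.d. $\mathcal N(0,1)$ entries, and*

$$m\ge C\big(k\log(en/k)\big)^p.$$

*Then with probability at least $1-e^{-cm^{1/p}}$, for all $x_0\ne0$ and all*

$$x\notin\mathcal B(x_0,\gamma\|x_0\|)\cup\mathcal B(-\rho x_0,\gamma\|x_0\|)\cup\{0\},$$

*there is $v$ with $D_vf_p(x)<0$. Moreover, the origin is a strict local maximum.*

For $\gamma<\rho/2$, the minimizers of Theorem 2 lie outside these two balls. So the exponent $p$ is optimal in both theorems. We have not optimized the constants, and our value of $c$ in Theorem 2 is very small.

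The proof of Theorem 2 uses three deterministic conditions.

**Weight Distribution Condition.** Write $W_{+,x}:=\mathrm{diag}(Wx>0)W$. Following [1, 2], $W$ satisfies the WDC with constant $\epsilon$ if, for all non-zero $x,y$,

$$\Big\|W_{+,x}^\top W_{+,y}-\mathbb E\big[\mathbf 1_{\{\langle g,x\rangle>0,\ \langle g,y\rangle>0\}}\,gg^\top\big]\Big\|\le\epsilon,\qquad g\sim\mathcal N(0,I).$$

By [4, Theorem 3.2], a matrix $W_i$ with i.i.d. $\mathcal N(0,1/n_i)$ entries satisfies the WDC with probability at least $1-e^{-cn_{i-1}}$ once $n_i\ge C\epsilon^{-2}\log(1/\epsilon)\,n_{i-1}$. Hence Theorems 2 and 3 imply Theorem 1.

**Island Condition.** A unit vector $x$ is an *$(r,\delta)$-island* of $a\in\mathbb R^n$ if

$$\langle a,G(x)\rangle\le-\delta\sqrt k\qquad\text{and}\qquad\langle a,G(y)\rangle\ge\delta\sqrt k\quad\text{for all }y\in\Gamma(x).$$

**Spread Condition.** Let $w:=|AG(x_0)|^p$. We say that $A$ satisfies the *Spread Condition* with constant $K$ if $w\neq0$,

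$$\max_{y\in S^{k-1}}\|AG(y)\|\le K\sqrt m,\qquad\text{and}\qquad\|w\|_4^2\le\frac K{\sqrt m}\|w\|^2.$$

The last two conditions produce a barrier.

**Theorem 4.** *Suppose $A$ satisfies the Spread Condition with constant $K$, and $x$ is an $(r,\delta)$-island of a row of $A$. Then on $\partial\mathcal C(x)\cup(-\mathcal C(x))$,*

$$f_p\ge\left[1-(K+1)^2\left(\frac m{(\delta^2k)^p}\right)^{1/(2p+1)}\right]f_p(0).$$

### 3.1 Proof sketch for Theorem 2

- Under the WDC, the field $y\mapsto\langle a_1,G(y)\rangle$ has nearly the covariance of an isotropic Gaussian field $F$.
- If the gradient of $F$ vanishes at $x$, then $F$ fluctuates by only $O(r^{3/2}\sqrt k)$ on the rim. Because ReLU is rough, a pit deeper than this has probability $e^{-O(k)}$, with an exponent that does not grow as $r\to0$.
- For small $r$ there are enough nearly critical points to pay this cost. We verify this by a second moment calculation, after conditioning on the linear part of $F$.
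- Interpolation transfers the result to $G$. It holds in every subspace of small proportional codimension, which forces exponentially many islands.
- The cone around each island contains a zero of the first measurement. The other rows are independent of that point, so the objective is low on its ray. Theorem 4 supplies the barrier.

Complete proofs are in the Appendix.

## References

[1] P. Hand, O. Leong, V. Voroninski. Phase retrieval under a generative prior. arXiv:1807.04261, 2018.

[2] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. arXiv:1705.07576, 2017.

[3] P. Hand, O. Leong, V. Voroninski. Compressive phase retrieval: optimal sample complexity with deep generative priors. arXiv:2008.10579, 2020.

[4] C. Daskalakis, D. Rohatgi, M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. arXiv:2006.04237, 2020.

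[5] J. Cocola. Signal recovery with non-expansive generative network priors. arXiv:2204.13599, 2022.

[6] E. Candès, X. Li, M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. *IEEE Trans. Inform. Theory*, 2015.

[7] J. Sun, Q. Qu, J. Wright. A geometric analysis of phase retrieval. arXiv:1602.06664, 2016.

[8] J.-F. Cai, M. Huang, D. Li, Y. Wang. Nearly optimal bounds for the global geometric landscape of phase retrieval. arXiv:2204.09416, 2022.

[9] T. Cai, X. Li, Z. Ma. Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. *Ann. Statist.*, 2016.

[10] X. Li, V. Voroninski. Sparse signal recovery from quadratic measurements via convex programming. *SIAM J. Math. Anal.*, 2013.

[11] Z. Liu, J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. arXiv:1908.10744, 2019.

[12] A. Kamath, S. Karmalkar, E. Price. On the power of compressed sensing with generative models. *ICML*, 2020.

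[13] P. Wang, M. Díaz, L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.

[14] S. Di Lillo. Critical points of random neural networks. arXiv:2505.17000, 2025.

[15] F. Nazarov, M. Sodin. On the number of nodal domains of random spherical harmonics. *Amer. J. Math.*, 2009.

[16] A. Auffinger, G. Ben Arous. Complexity of random smooth functions on the high-dimensional sphere. *Ann. Probab.*, 2013.

[17] E. Subag. The complexity of spherical $p$-spin models: a second moment approach. *Ann. Probab.*, 2017.

[18] D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

[19] A. Frieze. On the independence number of random graphs. *Discrete Math.*, 1990.

[20] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. Preprint, 2005.

[21] N. Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. *Ann. Probab.*, 2009.

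[22] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[23] Y. Cho, L. Saul. Kernel methods for deep learning. *NIPS*, 2009.

[24] N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.

## 4 Appendix

### 4.1 Full Proofs of Theorems 4 and 2

For $y\in S^{k-1}$ set $u(y):=|AG(y)|^p$. When $u(y)$ and $w$ are non-zero, let $\chi(y)\ge0$ be the cosine of the angle between them. Since $G$ is positively homogeneous, $f_p(Ry)=\|R^pu(y)-w\|^2/(2m)$ for $R\ge0$. Hence

$$\min_{R\ge0}f_p(Ry)=(1-\chi(y)^2)f_p(0). \tag{2}$$

**Proof of Theorem 4.** Let $y\in\Gamma(x)$, so that $\|u(y)\|\ge(\delta\sqrt k)^p$. For $T>0$, let $I$ be the set of entries of $AG(y)$ whose modulus exceeds $T$. The Spread Condition gives $|I|\le K^2m/T^2$, and so

$$\|w_I\|^2\le\sqrt{|I|}\,\|w\|_4^2\le K^2\|w\|^2/T.$$

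Splitting the inner product over $I$ and its complement,

$$\langle u(y),w\rangle\le\|u(y)\|\|w_I\|+T^p\sqrt m\,\|w\|.$$

Thus $\chi(y)\le KT^{-1/2}+T^p\lambda$, where $\lambda:=\sqrt m/(\delta\sqrt k)^p$. Take $T=\lambda^{-2/(2p+1)}$ and apply (2). ∎

We record two results for the proof of Theorem 2. Define the arc-cosine kernel [23] and its $d$-fold composition by

$$\kappa_1(\cos\theta):=\frac{\sin\theta+(\pi-\theta)\cos\theta}\pi,\qquad\kappa=\kappa_d:=\kappa_1^{\circ d}.$$

Let $\Lambda_x$ be $2^{d/2}$ times the product of the weight matrices, with the rows that are inactive at input $x$ set to zero. Then $G(x)=\Lambda_xx$.

**Lemma 1** ([2]; see also Lemma 3 in [1])**.** *Let $d\ge2$, and let each $W_i$ satisfy the WDC with constant $\epsilon<(16\pi d^2)^{-2}$. Put $\epsilon_1:=24d^3\sqrt\epsilon$. For unit vectors $x,y$ with $q=\langle x,y\rangle$,*

$$\big\|\Lambda_x^\top G(y)-\kappa(q)x-\kappa'(q)(y-qx)\big\|\le\epsilon_1. \tag{3}$$

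In [2] the approximating vector is written using the angles $\theta_i=\arccos\kappa_i(q)$, with $\theta_0=\arccos q$. It takes the form (3) because

$$\kappa'(q)=\prod_{i=0}^{d-1}\Big(1-\frac{\theta_i}\pi\Big),\qquad\kappa(q)-q\kappa'(q)=\sum_{i=0}^{d-1}\frac{\sin\theta_i}\pi\prod_{j=i+1}^{d-1}\Big(1-\frac{\theta_j}\pi\Big). \tag{4}$$

Taking the inner product with $x$ in (3) gives

$$|\langle G(x),G(y)\rangle-\kappa(q)|\le\epsilon_1. \tag{5}$$

The WDC also gives $\|\Lambda_x\|^2\le(1+2\epsilon)^d\le4$, so $G$ is $2$-Lipschitz.

The next result is proved in Sections 4.2–4.4.

**Proposition 1.** *For each $d\ge2$ there is $r_0\in(0,1/10]$ such that, for each $0<r\le r_0$, there are $\epsilon,k_0>0$ with the following property. Suppose each $W_i$ satisfies the WDC with constant $\epsilon$, $k\ge k_0$, and $x_0$ is fixed. Then with probability at least $1-2e^{-r^3k/128}$, a vector $a\sim\mathcal N(0,I_n)$ has $4^k$ islands with parameters $(r,r^{3/2}/4)$ that are orthogonal to $x_0$ and at pairwise distances greater than $3r$.*

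**Proof of Theorem 2.** Assume $\|x_0\|=1$. For small $c$, the hypothesis $k<m\le ck^p$ forces $k\ge k_0$. It also makes every failure probability of the form $e^{-c'k}$ at most $C/m$. Apply Proposition 1 to the first row $a_1$, obtaining islands $x_1,\dots,x_{4^k}$ with disjoint cones.

**Barriers.** Since $G$ is $2$-Lipschitz, the Chevet and Sudakov–Fernique inequalities give

$$\mathbb E\max_{y\in S^{k-1}}\|AG(y)\|\le2\sqrt m+2\sqrt k.$$

By concentration, the maximum is at most $6\sqrt m$ with probability at least $1-e^{-m/2}$. The entries of $w$ are i.i.d. By Chebyshev's inequality, the Spread Condition therefore holds with some $K=K(p)$ with probability at least $1-C/m$. For small $c$, Theorem 4 gives assertion 2 for all the islands.

**Low points.** Condition on $a_1$. By continuity, each $\mathcal C(x_i)$ contains a unit vector $z_i$ with $\langle a_1,G(z_i)\rangle=0$. The cosine $\chi(z_i)$ does not change if we normalize $G(z_i)$ and $G(x_0)$, so we do this.

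For standard Gaussians $X,Y$ with correlation $q$, put

$$\Psi(q):=\mathbb E|X|^p|Y|^p=\sum_{\ell\text{ even}}b_\ell^2q^\ell\ \ge\ \mu_p^2, \tag{6}$$

where the $b_\ell$ are the orthonormal Hermite coefficients of $|\cdot|^p$. Only rows $2,\dots,m$ contribute to $\langle u(z_i),w\rangle$ and $\|u(z_i)\|^2$. By Chebyshev's inequality, each $i$ satisfies

$$\langle u(z_i),w\rangle\ge0.9\mu_p^2m,\qquad\|u(z_i)\|^2\le1.1\mu_{2p}m$$

with probability at least $1-C/m$. By Markov's inequality, at least half of the indices do so with probability at least $1-2C/m$. Unconditionally, we also have $\|w\|^2\le1.1\mu_{2p}m$ with probability at least $1-C/m$.

For these indices $\chi(z_i)^2\ge\alpha_p$. By (2), at least $2^k$ of the cones contain a point where $f_p\le(1-\alpha_p)f_p(0)$.

**Existence of minimizers.** The range of $G$ lies in finitely many subspaces of dimension at most $k$, and $A$ is almost surely injective on each of them. With (5), this shows that $u(y)\ne0$ on the sphere, so $f_p$ is coercive. Its minimum over each of our closed cones is therefore attained. By assertion 2, it is attained in the interior.

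**The minimizers are spurious.** Let $E$ be one of these subspaces. For $y\in E\setminus\{\pm y_0\}$, the equation $|\langle a,y\rangle|^2=|\langle a,y_0\rangle|^2$ is a non-trivial polynomial condition on $a$. So the matrices with $|Ay|=|Ay_0|$ have codimension at least $m$. The union of these sets over $y$ is semialgebraic with codimension at least $m-k>0$. Hence, almost surely, $f_p(x)=0$ implies $G(x)=\pm G(x_0)$.

A unit vector $y\in\mathcal C(x_i)$ has $\langle y,x_0\rangle\le1/2$. By (5) and the non-negativity of $G$, the cosine between $G(y)$ and $G(x_0)$ lies between $0$ and $(\kappa(1/2)+\epsilon_1)/(1-\epsilon_1)$. This is less than $1$ for small $\epsilon$. Thus $f_p(x_i^\star)>0$.

**Complex measurements.** Take islands of $\mathrm{Re}\,a_1$ and condition on $\mathrm{Re}\,a_1$. The proof of Theorem 4 uses only that $|\langle a_1,G(y)\rangle|\ge\delta\sqrt k$ on $\Gamma(x)$, which remains true. The Spread Condition holds with a larger constant.

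The first entry of $u(z_i)$ now comes from the independent vector $\mathrm{Im}\,a_1$. It adds a term of bounded mean and variance to $\|u(z_i)\|^2$, and a non-negative term to $\langle u(z_i),w\rangle$. The inequality in (6) follows from the Hermite expansion on $\mathbb R^2$. The rest is unchanged. ∎

### 4.2 Estimates for the kernel

We have $\kappa_1'(q)=\frac12+\frac1\pi\arcsin q$. So $\kappa(q)=\sum_{\ell\ge0}c_\ell q^\ell$ with $c_\ell\ge0$, and $\kappa(1)=\kappa'(1)=1$. For $d\ge2$, both $c_2$ and $c_3$ are positive. We will use

$$\kappa(q)\ge q,\qquad\frac\theta\pi\le1-\kappa'(\cos\theta)\le\frac{d\theta}\pi,\qquad\sum_{\ell\ge L}c_\ell\ge cL^{-3/2}, \tag{7}$$

where $c$ depends only on $d$.

The first bound holds because $0\le\kappa'\le1$. It gives $\theta_i\le\theta_0$, and then (4) gives the second. For the third, the even coefficients of $\kappa_1$ have order $\ell^{-5/2}$. Also, $\kappa_d=\kappa_1\circ\kappa_{d-1}$ dominates $\frac12\kappa_{d-1}$ coefficientwise.

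For $j=2,3$ define

$$s_j:=\sum_{\ell\ge j}\ell c_\ell,\qquad P_j(q):=\frac1{s_j}\sum_{\ell\ge j}\ell c_\ell q^{\ell-1}.$$

Set $\tau:=c_1/s_3$ and $J(q):=-\log(1-q^2)$. The following inequality will control the second moment.

**Lemma 2.** *For each $d\ge2$ there is $\eta\in(0,1/10)$ such that*

$$J(P_2(q))+2\tau\frac{P_3(q)}{1+P_3(q)}\le(1-5\eta)J(q),\qquad0\le q<1.$$

**Proof.** Consider the ratio of the left side to $J(q)$. By (7),

$$1-P_2(q)\ge1-\kappa'(q)\ge\sqrt{1-q^2}/\pi.$$

So the upper limit of the ratio at $q=1$ is at most $1/2$. By continuity, it suffices to show that its upper limit at $q=0$ is less than $1$, and that on $(0,1)$

$$\log D(q)>2\tau\frac{P_3(q)}{1+P_3(q)},\qquad\text{where }D(q):=\frac{1-P_2(q)^2}{1-q^2}. \tag{8}$$

The chain rule gives the following values, each within $0.001$.

| $d$ | $c_1=\kappa'(0)$ | $2c_2=\kappa''(0)$ | $s_3$ |
|---|---|---|---|
| 2 | 0.3016 | 0.2759 | 0.4225 |
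| 3 | 0.2003 | 0.2166 | 0.5831 |

**Case $d\ge3$.** The identity $\kappa_{d+1}'=\kappa_d'\cdot(\kappa_1'\circ\kappa_d)$ is a product of probability generating functions. So $c_1$ decreases with $d$ and $s_3$ increases. Hence $s_3\ge0.58$ and $\tau\le0.35$, and

$$P_2(q)\le0.42q+0.58q^2,\qquad P_3(q)\le q^2.$$

The upper limit of the ratio at $0$ is at most $0.42^2+0.7<1$. Moreover $D(q)\ge1+bq^2$, where $b=0.58(1.42+0.58q)/(1+q)$.

Since $\log(1+z)\ge2z/(2+z)$ for $z\ge0$, inequality (8) follows if $b(1+0.65q^2)>0.7$. This holds because

$$(1+q)\big[b(1+0.65q^2)-0.7\big]\ge0.12-0.37q+0.53q^2>0.$$

**Case $d=2$.** Here $\tau<0.72$. Let $q_1=\cos(\pi/4)$ and $q_2=\cos(\pi/6)$. Formula (4) gives $\kappa'(q_1)=0.5794\ldots$ and $\kappa'(q_2)=0.7025\ldots$, and so

$$P_2(q_1)<0.4,\quad P_3(q_1)<0.2,\quad P_2(q_2)<0.58,\quad P_3(q_2)<0.39.$$

The functions $P_2(q)/q$ and $P_3(q)/q^2$ are increasing. So is $D$, since it is a convex combination of the functions $(1-q^j)/(1-q^2)$ with $j\ge2$. We check three intervals.

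- On $(0,q_1]$ we have $P_2^2\le0.32q^2$ and $P_3\le0.4q^2$. The ratio is at most $0.32+0.576<1$.
- On $[q_1,q_2]$ we have $\log D>\log1.68>0.51$, while the right side of (8) is below $0.41$.
- On $[q_2,1)$ we have $\log D>\log2.65>0.97$, while the right side is at most $\tau$. ∎

### 4.3 Islands at infinite width

Let $g_\ell\in(\mathbb R^k)^{\otimes\ell}$ be independent standard Gaussian tensors, and set

$$F(y):=\sum_{\ell\ge0}\sqrt{c_\ell}\,\langle g_\ell,y^{\otimes\ell}\rangle,\qquad y\in S^{k-1}.$$

Its covariance is $\kappa(\langle y,y'\rangle)$. By (7), $\mathbb E(F(y)-F(y'))^2\le\|y-y'\|^2$, so we may take $F$ to be continuous.

For a subspace $V$ and a continuous function $H$ on the sphere, define

$$\mathcal M_V(H):=\max_{x\in V\cap S^{k-1}}\ \min\Big\{-H(x),\ \min_{y\in\Gamma(x)}H(y)\Big\}.$$

This functional is $1$-Lipschitz for the supremum norm.

**Proposition 2.** *Let $d\ge2$ and let $\eta$ be as in Lemma 2. If $r$ is small enough in terms of $d$, and $k$ is large enough in terms of $d$ and $r$, then every subspace $V$ of codimension at most $\eta k$ satisfies*

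$$\mathbb E\,\mathcal M_V(F)\ge r^{3/2}\sqrt k.$$

**Proof.** Assume $r\le1/10$. In this proof $C$ depends only on $d$, and $O(1)$ denotes a quantity that is uniformly bounded as $k\to\infty$.

**Conditioning on the linear part.** Let $e:=g_1/\|g_1\|$, $\Pi:=I-ee^\top$ and $B:=(g_2+g_2^\top)/2$. Write $F=F_0+F_1$, where

$$F_0(y)=\sqrt{c_0}\,g_0+\sqrt{c_1}\langle g_1,y\rangle+\sqrt{c_2}\big(2\langle e,y\rangle\langle Be,y\rangle-\langle e,y\rangle^2\langle Be,e\rangle\big)$$

and $F_1=\sum_{\ell\ge2}\sqrt{c_\ell}H_\ell$. Here $H_2(y)=\langle g_2,(\Pi y)^{\otimes2}\rangle$, and $H_\ell(y)=\langle g_\ell,y^{\otimes\ell}\rangle$ for $\ell\ge3$.

Condition on $g_0$, $g_1$ and $Be$. This fixes $F_0$, while the $H_\ell$ remain independent centered Gaussian fields. With probability at least $1/2$,

$$|g_0|\le2,\qquad\|g_1\|^2\le(1+\eta)k,\qquad\|Be\|\le\sqrt k. \tag{9}$$

Until the last step we work conditionally and assume (9). Put $V':=V\cap\{e,Be\}^\perp$.

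For a unit vector $x\in V'$ and $h\perp x$, let $\partial_hF_1(x)$ be the termwise derivative. It converges in $L^2$ because $\sum\ell c_\ell=1$. For a unit vector $y$ with $q=\langle x,y\rangle$,

$$\mathbb E[\partial_hF_1(x)F_1(y)]=s_2P_2(q)\langle\Pi h,y\rangle+s_3P_3(q)\langle h,e\rangle\langle e,y\rangle. \tag{10}$$

**The profile.** Let $M\ge1$ be a constant, chosen below in terms of $d$ alone. Set $L:=\lceil6/r^2\rceil$ and $\sigma^2:=\sum_{\ell\ge L}c_\ell$. Define

$$\psi(q):=Mr^{3/2}\Big(q^2-\frac2{\sigma^2}\sum_{\ell\ge L}c_\ell q^\ell\Big)+Mr\,q^2(1-q)=:\sum_{\ell\ge2}\beta_\ell\sqrt{c_\ell}\,q^\ell.$$

Since $\cos^Lr\le\exp(-3)$, we have

$$\psi(1)=-Mr^{3/2},\qquad\psi(\cos r)\ge\tfrac12Mr^{3/2},\qquad\psi(q)\ge Mr\ \text{ for }q\le-\cos r. \tag{11}$$

By (7), $\sigma^2\ge r^3/C$. Also $J(q)=\sum_{j\ge1}q^{2j}/j\ge|q|^L\log(L/2)$. Hence

$$\sum_\ell\beta_\ell^2|q|^\ell\le CM^2\big(r^2q^2+|q|^L\big)\le\frac\eta2J(q) \tag{12}$$

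once $r$ is small in terms of $d$ and $M$.

**The planted law.** For a unit vector $x\in V'$, define $Y(x)\in\mathbb R^k$ by

$$\langle Y(x),x\rangle=\frac{\sum_\ell\beta_\ell H_\ell(x)}{\|\beta\|},\qquad\langle Y(x),e\rangle=\frac{\partial_eF_1(x)}{\sqrt{s_3}},\qquad\langle Y(x),h\rangle=\frac{\partial_hF_1(x)}{\sqrt{s_2}}\quad(h\perp x,e).$$

Then $Y(x)\sim\mathcal N(0,I_k)$. Let $t:=1-1/k$, let $Z\sim\mathcal N(0,I_k)$ be independent of everything else, and put

$$v_x:=\sqrt k\,\|\beta\|\,x-\sqrt\tau\,g_1.$$

Let $\mathbb P_x$ be the law of $(H_\ell)$ given $\sqrt t\,Y(x)+\sqrt{1-t}\,Z=v_x$. Its density with respect to the unplanted law is

$$\mathcal L_x=\varphi_{1-t}\big(v_x-\sqrt t\,Y(x)\big)\big/\varphi_1(v_x),$$

where $\varphi_s$ is the density of $\mathcal N(0,sI_k)$. Under $\mathbb P_x$ the field is still Gaussian. No linear functional has larger variance than before, and $Y(x)$ has covariance $I_k/k$.

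**The planted law has an island.** By (10), with $q=\langle x,y\rangle$,

$$\mathbb E_xF_1(y)=\sqrt t\,\big[\sqrt k\,\psi(q)-\sqrt{c_1}\,P_3(q)\langle g_1,y\rangle\big].$$

Since $e$ and $Be$ are orthogonal to $x$, adding $F_0$ and using (9) gives

$$\big|\mathbb E_xF(y)-\sqrt k\,\psi(q)\big|\le C\sqrt k\Big[(1-P_3(q))\sqrt{1-q^2}+(1-q^2)\Big]+O(1). \tag{13}$$

The bracket vanishes at $y=x$ and is at most $Cr$ on the cap. On the rim it is at most $Cr^2$, because $1-P_3(\cos r)\le(1-\kappa'(\cos r))/s_3\le Cr$.

Next we bound the fluctuation $\xi:=F-\mathbb E_xF$. Its variance is at most $1$, and its increments have standard deviation at most $\|y-y'\|$. So $\mathbb E_x|\xi(x)|\le1$, and Sudakov–Fernique gives

$$\mathbb E_x\max_{\rm cap}|\xi|\le2r\sqrt k+1.$$

Write the points of the rim as $y_h=x\cos r+h\sin r$, with $h\perp x$ a unit vector. For a field with covariance $\kappa$, the functional

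$$F(y_h)-F(y_{h'})-\sin r\;\partial_{h-h'}F(x)$$

has variance

$$2-2\kappa(\langle y_h,y_{h'}\rangle)+\big(1-2\kappa'(\cos r)\big)\sin^2r\,\|h-h'\|^2\le dr^3\|h-h'\|^2,$$

by (7). The covariance of $F_1$ under $\mathbb P_x$ is dominated by $\kappa$, so the same bound holds for $F_1$ under $\mathbb P_x$. In addition, $\partial_{h-h'}F_1(x)$ has variance at most $\|h-h'\|^2/k$ under $\mathbb P_x$.

Thus $\xi(y_h)-\xi(y_{h'})$ has standard deviation at most $(\sqrt d\,r^{3/2}+k^{-1/2})\|h-h'\|$. Sudakov–Fernique gives

$$\mathbb E_x\max_{\rm rim}|\xi|\le2\sqrt d\,r^{3/2}\sqrt k+3.$$

With $\mathbb P_x$-probability at least $1/2$, none of these three fluctuations exceeds six times the bound on its mean. By (11) and (13), we then have

$$\mathcal M_V(F)\ge(M/2-C)r^{3/2}\sqrt k-O(1).$$

Choose $M=2C+6$. For large $k$, the event $\mathcal E:=\{\mathcal M_V(F)\ge2r^{3/2}\sqrt k\}$ satisfies

$$\mathbb P_x(\mathcal E)\ge1/2\qquad\text{for every unit }x\in V'. \tag{14}$$

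**The second moment.** Take unit vectors $x,x'\in V'$ with $q=\langle x,x'\rangle\in(-1,1)$. Let $Q$ be the hyperplane reflection that exchanges them, and set $\Sigma:=\mathbb E[Y(x)(QY(x'))^\top]$.

The reflection fixes $e$, so it preserves the law of $(H_\ell)$ and satisfies $Qv_{x'}=v_x$. The pair $(Y(x),QY(x'))$ is therefore exchangeable. Hence $\Sigma$ is symmetric, and $\|\Sigma\|\le1$. Differentiating the covariances as in (10) gives

$$\Sigma h=P_2(q)h\quad(h\perp x,x',e),\qquad\Sigma e=P_3(q)e,\qquad\|\beta\|^2\langle x,\Sigma x\rangle=\sum_\ell\beta_\ell^2q^\ell.$$

Consider two standard Gaussian vectors with cross-covariance $t\Sigma$. The quantity $\mathbb E\mathcal L_x\mathcal L_{x'}$ is their joint density at $(v_x,v_x)$, divided by $\varphi_1(v_x)^2$. Diagonalizing $\Sigma$ gives

$$\mathbb E\mathcal L_x\mathcal L_{x'}=\det(I-t^2\Sigma^2)^{-1/2}\exp\big\langle v_x,\,t\Sigma(I+t\Sigma)^{-1}v_x\big\rangle.$$

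In the determinant, $k-3$ eigenvalues of $\Sigma$ equal $P_2(q)$. For the other three we use $1-t^2\ge1/k$. In the exponent there is no cross term between $x$ and $e$, since $e$ is an eigenvector. For the $x$ term we use $t\Sigma(I+t\Sigma)^{-1}\preceq t\Sigma$. Since $|P_j(q)|\le P_j(|q|)$, we obtain

$$\begin{aligned}2\log\mathbb E\mathcal L_x\mathcal L_{x'}&\le3\log k+kJ(P_2(|q|))+2\tau\|g_1\|^2\frac{P_3(|q|)}{1+P_3(|q|)}+2k\sum_\ell\beta_\ell^2|q|^\ell\\&\le3\log k+(1-3\eta)kJ(q).\end{aligned}$$

The last line uses (9), Lemma 2 and (12).

Let $\mathcal L$ be the average of $\mathcal L_x$ over the unit sphere of $V'$. The overlap of two independent uniform points on that sphere has density at most

$$\sqrt k\,\exp\big(-(\dim V'-3)J(q)/2\big).$$

For large $k$ we have $\dim V'-3\ge(1-3\eta)k$. It follows that $\mathbb E\mathcal L^2\le2k^2$.

**Conclusion.** By (14) and Cauchy–Schwarz,

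$$1/4\le(\mathbb E\mathcal L\mathbf 1_{\mathcal E})^2\le2k^2\,\mathbb P(\mathcal E).$$

Removing the conditioning and using (9), we get $\mathbb P(\mathcal E)\ge1/(16k^2)$. Since $F$ has unit variance, Gaussian concentration gives $\mathbb P(\mathcal M_V(F)\ge\mathbb E\mathcal M_V(F)+s)\le\exp(-s^2/2)$. Therefore

$$\mathbb E\mathcal M_V(F)\ge2r^{3/2}\sqrt k-\sqrt{2\log(16k^2)}\ge r^{3/2}\sqrt k$$

for large $k$. ∎

### 4.4 Gaussian rows satisfy the Island Condition

We need a max–min version of the comparison in [20].

**Lemma 3.** *Let $(X_{ij})$ and $(X'_{ij})$ be centered Gaussian arrays in which each index takes at most $N$ values. If their covariances differ entrywise by at most $\epsilon_1$, then*

$$\big|\mathbb E\max_i\min_jX_{ij}-\mathbb E\max_i\min_jX'_{ij}\big|\le4\sqrt{\epsilon_1\log N}.$$

**Proof.** For $\lambda>0$, the function

$$\Phi(z)=\frac1\lambda\log\sum_i\Big(\sum_je^{-\lambda z_{ij}}\Big)^{-1}$$

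is within $\lambda^{-1}\log N$ of the max–min. It is a soft maximum of soft minima. Each of these has a probability vector as its gradient and a Hessian of entrywise $\ell_1$ norm at most $2\lambda$. So the Hessian of $\Phi$ has entrywise $\ell_1$ norm at most $4\lambda$.

Take $X$ and $X'$ independent. Gaussian integration by parts along $\sqrt sX+\sqrt{1-s}X'$ gives $|\mathbb E\Phi(X)-\mathbb E\Phi(X')|\le2\lambda\epsilon_1$. Optimizing over $\lambda$ finishes the proof. ∎

**Proof of Proposition 1.** Write $F_G(y):=\langle a,G(y)\rangle$, and fix a subspace $V$ of codimension at most $\eta k$.

**One island in $V$.** For $\nu\le1/2$, choose a $\nu$-net of $V\cap S^{k-1}$. For each of its points $x$, choose a $\nu$-net of $\Gamma(x)$. Each net can be taken to have at most $(3/\nu)^k$ points.

The Hausdorff distance between $\Gamma(x)$ and $\Gamma(x')$ is at most $\|x-x'\|$. So restricting $\mathcal M_V(H)$ to the nets changes it by at most

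$$\sup_{\|y-y'\|\le2\nu}|H(y)-H(y')|.$$

For both $H=F$ and $H=F_G$, Dudley's inequality bounds the mean of this error by $C\nu\sqrt{k\log(4/\nu)}$. By (5) and Lemma 3,

$$|\mathbb E\mathcal M_V(F_G)-\mathbb E\mathcal M_V(F)|\le C(\nu+\sqrt{\epsilon_1})\sqrt{k\log(4/\nu)}.$$

Choose $\nu$, and then $\epsilon$, so that the right side is at most $r^{3/2}\sqrt k/2$. The variable $\mathcal M_V(F_G)$ is $2$-Lipschitz in $a$. By Proposition 2 and concentration,

$$\mathbb P\big(V\text{ contains no }(r,r^{3/2}/4)\text{-island of }a\big)\le e^{-r^3k/128}. \tag{15}$$

**Many islands.** Let $j:=\lfloor\eta k\rfloor-1$, which is at least $\eta k/2$ for large $k$. Let $U\in\mathbb R^{j\times k}$ be standard Gaussian and independent of $a$, and take $V=x_0^\perp\cap\ker U$.

By (15) and Markov's inequality, all $a$ outside a set of probability $2e^{-r^3k/128}$ have the following property: with probability at least $1/2$ over $U$, the space $V$ contains an island. Fix such an $a$. Let $x_1,\dots,x_N$ be a maximal family of islands in $x_0^\perp$ with pairwise distances greater than $3r$.

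We have $\|U\|\le3\sqrt k$ with probability at least $3/4$. If $V$ also contains an island, then maximality gives $\|Ux_i\|\le9r\sqrt k$ for some $i$. Each $\|Ux_i\|^2$ is chi-squared with $j$ degrees of freedom, so $\mathbb P(\|Ux_i\|^2\le zj)\le(ez)^{j/2}$. Hence

$$\frac14\le N\Big(\frac{81er^2k}j\Big)^{j/2}\le N\,8^{-k},$$

provided $r_0$ is small in terms of $\eta$. Thus $N\ge4^k$. ∎

### 4.5 Full Proof of Theorem 3

For $z\in\mathbb R^3$ define

$$\Theta(z):=p\,\mathrm{sgn}(z_1)|z_1|^{p-1}|z_2|^pz_3.$$

This function is continuous because $p>1$, and it satisfies $|\Theta(z)|\le p\|z\|^{2p}$. Let $a_1,\dots,a_m$ be the rows of $A$.

**Lemma 4.** *Fix $\zeta>0$, and let $E_1,\dots,E_N\subset\mathbb R^n$ be subspaces of dimension at most $k$. If $m\ge C(k+\log N)^p$, then with probability at least $1-e^{-cm^{1/p}}$,*

$$\Big|\frac1m\sum_{j=1}^m\Theta(U^\top a_j)-\mathbb E\,\Theta(U^\top a_1)\Big|\le\zeta$$

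*for all $U\in\mathbb R^{n\times3}$ whose columns lie in $\bigcup_iE_i$ and have norm at most $2$. The constants depend only on $p$ and $\zeta$.*

**Proof.** Let $\mathcal W(U)$ be the Wasserstein distance of order $2p$ between the empirical law of the vectors $U^\top a_j$ and $\mathcal N(0,U^\top U)$. The integral of $\Theta$ is continuous for this distance, and the Gaussian laws in question lie in a fixed compact set. So it suffices to prove $\mathcal W(U)\le2\zeta'$ uniformly, for a suitable $\zeta'=\zeta'(p,\zeta)$.

Since $\|U\|\le4$, the mean $\mathbb E\mathcal W(U)$ is at most four times the corresponding mean for $\mathcal N(0,I_3)$. This tends to $0$ as $m\to\infty$ [24]. Also, $\mathcal W(U)$ is $4m^{-1/(2p)}$-Lipschitz in $A$ for the Frobenius norm. So for large $m$ and fixed $U$,

$$\mathbb P(\mathcal W(U)>\zeta')\le\exp(-\zeta'^2m^{1/p}/128).$$

For $\nu\le1$, take $\nu$-nets of the balls of radius $2$ in the spaces $E_i$. They give at most $N^3(5/\nu)^{3k}$ matrices $U$, over which we take a union bound.

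By Chevet's inequality and concentration, with probability at least $1-N\exp(-m^{1/p}/2)$, every unit vector $y\in\bigcup_iE_i$ satisfies

$$\|Ay\|_{2p}\le(m\mu_{2p})^{1/(2p)}+\sqrt k+m^{1/(2p)}\le C_p\,m^{1/(2p)}.$$

On this event, moving each column of $U$ by at most $\nu$ within its subspace changes $\mathcal W(U)$ by at most $C_p'\nu$. Choose $\nu\le\zeta'/C'_p$, and then choose $C$ large enough for both union bounds. ∎

**Proof of Theorem 3.** The $i$-th layer divides each linear region into at most $(en_i/k)^k$ regions. So $\mathbb R^k$ is covered by $N\le(en/k)^{dk}$ closed convex cones on which $G$ is linear. The ranges of these linear maps contain every value $G(y)$ and every one-sided derivative $D_vG(y)$. We apply Lemma 4 to these ranges.

**The directional derivative.** Assume $\|x_0\|=1$. For unit vectors $y,y',v$, put

$$S(y,y',v):=\frac1m\sum_j\Theta\big(\langle a_j,G(y)\rangle,\langle a_j,G(y')\rangle,\langle a_j,D_vG(y)\rangle\big).$$

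For $R>0$, the chain rule gives

$$D_vf_p(Ry)=R^{p-1}\big[R^pS(y,y,v)-S(y,x_0,v)\big]. \tag{16}$$

**Its approximate value.** The function $\Psi$ in (6) is $C^1$ on $[-1,1]$, because $\sum\ell b_\ell^2=p^2\mu_{2p-2}<\infty$. Also $\Psi'>0$ on $(0,1]$.

Let $X\in\mathbb R^3$ be centered Gaussian with covariance $(\sigma_{ij})$, where $\sigma_{11}=\sigma_{22}=1$. Differentiating $\mathbb E|X_1+sX_3|^p|X_2|^p$ at $s=0$ gives

$$\mathbb E\,\Theta(X)=p\,\sigma_{13}\Psi(\sigma_{12})+\Psi'(\sigma_{12})(\sigma_{23}-\sigma_{12}\sigma_{13}). \tag{17}$$

Other values of $\sigma_{11}$ and $\sigma_{22}$ are covered by scaling.

The matrix $\Lambda_{y+sv}$ is constant for small $s>0$, and it maps $v$ to $D_vG(y)$. Letting $s\to0$ in (3) gives, with $q=\langle y,y'\rangle$,

$$\big|\langle D_vG(y),G(y')\rangle-\langle\kappa(q)y+\kappa'(q)(y'-qy),v\rangle\big|\le\epsilon_1.$$

Combine this with (5), (17) and Lemma 4. For $\epsilon$ small in terms of $d,p,\zeta$, we obtain, uniformly in $y,y',v$,

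$$\big|S(y,y',v)-\big\langle p\Psi(\kappa(q))y+\Psi'(\kappa(q))\kappa'(q)(y'-qy),\,v\big\rangle\big|\le2\zeta.$$

Now let $q=\langle y,x_0\rangle$. Substituting in (16),

$$\big|R^{1-p}D_vf_p(Ry)-\langle h,v\rangle\big|\le2\zeta(1+R^p), \tag{18}$$

where

$$h:=p\big[R^p\Psi(1)-\Psi(\kappa(q))\big]y-\Psi'(\kappa(q))\kappa'(q)(x_0-qy).$$

**Where $h$ vanishes.** The two terms of $h$ are orthogonal. For $d\ge2$ we have $\kappa>0$ on $[-1,1]$ and $\kappa'>0$ on $(-1,1]$. So the second term vanishes only when $q=\pm1$. The first term then vanishes only at $Ry=x_0$ and at $Ry=-\rho x_0$, where

$$\rho:=\big(\Psi(\kappa(-1))/\Psi(1)\big)^{1/p}\in(0,1).$$

The quantity $\|h\|/(1+R^p)$ is a function of $(R,q)$ that does not depend on $k$. It extends continuously to $[0,\infty]\times[-1,1]$, and it is positive at $R=0$ and $R=\infty$. By compactness, it is at least some $\zeta_0=\zeta_0(d,p,\gamma)>0$ outside the two balls. If $\zeta<\zeta_0/2$, then (18) shows that $v=-h/\|h\|$ is a descent direction.

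Finally, take $v=y$. By (6), $\langle h,y\rangle\le-p\mu_p^2/2$ for all sufficiently small $R$, uniformly in $y$. If also $\zeta<p\mu_p^2/8$, then (18) shows that $f_p$ strictly decreases along every ray in a fixed neighborhood of the origin. Hence the origin is a strict local maximum. ∎
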